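# The Critical Stepsize of Policy Gradient with Aggregated States

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a state-aggregated representation of error $\epsilon$, stationary points of the policy gradient objective have per-period regret at most $2\epsilon$, while approximate policy iteration can lose order $\epsilon/(1-\gamma)$. Natural policy gradient passes from one method to the other as its stepsize grows. This paper finds where the robustness is lost. Suppose the aggregation error of each iterate is at most $\epsilon$. For every stepsize up to
$$\alpha^*=\frac{2}{\epsilon}\sqrt{\frac{1-\gamma}{\gamma}},$$
the method improves monotonically and its limiting regret is at most $2\epsilon$. For long horizons this threshold is exact: at every larger stepsize the method can cycle, and its worst-case regret jumps to order at least $\epsilon/\sqrt{1-\gamma}$. We determine worst-case regret at all stepsizes, up to universal constants, under both on-policy and uniform state-relevance weights. On-policy weights enlarge the range of safe stepsizes by the square root of the horizon.

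## 1 Introduction

Russo (2020) gave a formal reason to prefer policy gradient to approximate policy iteration (API). When both use the same partition of the state space, the per-period regret of a stationary point of the policy gradient objective is at most twice the aggregation error. The regret of API can be larger by a factor of the effective horizon. He attributed the gap to two features of policy gradient: it weights states by their occupancy under the current policy, and it changes that policy incrementally.

How incremental must the changes be? An analysis of stationary points cannot say, since it takes convergence as given. Smoothness bounds supply stepsizes that ensure convergence, but these shrink with the size of the rewards and ignore the quality of the representation. With an exact representation, even full policy iteration steps are safe. The right stepsize should therefore depend on the aggregation error.

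This paper answers the question for natural policy gradient, whose update approaches a greedy step as the stepsize $\alpha$ grows. Write $H=1/(1-\gamma)$. For large $H$, the worst-case limiting per-period regret has the following order.

| Stepsize | Uniform weights | On-policy weights |
|---|---|---|
| $\alpha\le 1/(\epsilon H)$ | $\epsilon$ | $\epsilon$ |
| $1/(\epsilon H)<\alpha\le\alpha^*$ | $\alpha\epsilon^2H$ | $\epsilon$ |
| $\alpha^*<\alpha\le1/\epsilon$ | $\alpha\epsilon^2H$ | $\alpha\epsilon^2H$ |
| $\alpha>1/\epsilon$ | $\epsilon H$ | $\epsilon H$ |

With uniform weights, performance degrades gradually toward that of API. On-policy weights prevent this degradation up to $\alpha^*$, and beyond it they improve the worst case by at most a constant factor. The threshold does not depend on the size of the rewards, the numbers of states and actions, or the initial distribution. We also show that the form of the update matters. If one takes small steps by mixing with the greedy policy, uniform weights can produce regret of order $\epsilon H$ at every stepsize.

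The setting is idealized, with exact expectations and constant stepsizes. As in the classical analysis of API (Bertsekas and Tsitsiklis, 1996), error is measured at the policies the algorithm visits. All upper bounds, and the lower bounds for uniform weights, also hold for Russo's error $\epsilon_\phi$, which is a maximum over all aggregated policies. The on-policy lower bound is proved only for the error at visited policies.

**Further discussion of related literature.** Natural policy gradient is due to Kakade (2002). Analyses based on online learning (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2019; Agarwal et al., 2021) control the average or best iterate at small stepsizes, and Agarwal et al. (2020) treat state aggregation in this way. Last-iterate analyses with growing stepsizes (Xiao, 2022; Johnson et al., 2023) amplify evaluation errors by horizon or distribution-mismatch factors. Sherman et al. (2025) treat general convex policy classes through smoothness and added exploration. Weisz et al. (2022) obtain horizon-free per-period regret with a different algorithm, which switches actions only when improvement is certain. None of these works identifies a critical stepsize. Van Roy (2006) showed that state-relevance weights can decide the quality of solutions to aggregated Bellman equations.

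Two tools below come from earlier work. Azar et al. (2012) and Vieillard et al. (2020) exploit the fact that multiplicative updates average past value estimates, in algorithms resembling value iteration. The bound on distribution shift in Lemma 5 is also known; see Li et al. (2025) for a finite-horizon form and arXiv:2612.42724 for the discounted one. Palaiopanos et al. (2017) showed that exponential weights with large steps can cycle in potential games. The main contribution here is the exact threshold and the size of the loss on each side of it.

## 2 Problem formulation

Consider a finite Markov decision process with discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Put
$$H=\frac1{1-\gamma},\qquad G=\frac{\gamma}{1-\gamma}.$$
A stationary policy $\pi$ has transition matrix $P_\pi$, Bellman operator $T_\pi$ and value functions $V_\pi,Q_\pi$. An optimal policy is denoted by $\pi^*$ and its value function by $V^*$. The normalized objective and the occupancy measure are
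$$J(\pi)=(1-\gamma)\rho V_\pi,\qquad \eta_\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}.$$
We call $J(\pi^*)-J(\pi)$ the per-period regret. For every vector $V$,
$$V_\pi-V=(I-\gamma P_\pi)^{-1}(T_\pi V-V),\qquad J(\pi)-(1-\gamma)\rho V=\eta_\pi(T_\pi V-V).\tag{1}$$
The matrix $(I-\gamma P_\pi)^{-1}$ dominates $I$ entrywise and has row sums $H$.

We use Pinsker's inequality and its refinement by Kullback (1967): for probability vectors $p,q$,
$$\mathrm{KL}(p\|q)\ge\tfrac12\|p-q\|_1^2+\tfrac1{36}\|p-q\|_1^4.\tag{2}$$

## 3 Natural policy gradient with state aggregation

A map $\phi$ partitions the states into segments, and $\Pi_\phi$ is the set of policies that are constant on segments. The action set may depend on the segment. For a measure $w$ on states, $w(i)$ denotes the mass of segment $i$. We assume $\rho(i)>0$ for every $i$.

Start from a policy $\pi_0\in\Pi_\phi$ that gives every action positive probability. Write $V_t,Q_t,\eta_t$ for the quantities associated with $\pi_t$. Given state-relevance weights $w_t$, the algorithm sets
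$$\hat Q_t(i,a)=\mathbb E_{S\sim w_t}[Q_t(S,a)\mid\phi(S)=i],\qquad \pi_{t+1}(i,a)\propto\pi_t(i,a)\,e^{\alpha\hat Q_t(i,a)}.\tag{3}$$
Here $\hat Q_t$ is the weighted least-squares fit used by API. With *on-policy weights* $w_t=\eta_t$, iteration (3) is exact natural gradient ascent on $J$ over aggregated softmax policies. With *uniform weights*, $w_t$ is the uniform distribution on states.

**Definition (Aggregation error of a run).** A run has error at most $\epsilon$ if
$$|Q_t(s,a)-Q_t(s',a)|\le\epsilon$$
for all $t$, all $a$, and all $s,s'$ with $\phi(s)=\phi(s')$.

Russo's $\epsilon_\phi$ is the smallest such bound that holds at every policy in $\Pi_\phi$. Every run therefore has error at most $\epsilon_\phi$.

Fix $\gamma$ and $\epsilon>0$. Let $R_{\rm on}(\alpha)$ be the supremum of $\limsup_t\,[J(\pi^*)-J(\pi_t)]$ over all finite MDPs, partitions and initial policies whose run with on-policy weights has error at most $\epsilon$. Define $R_{\rm unif}(\alpha)$ in the same way for uniform weights. No bound on rewards is imposed. Set
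$$\delta=\min\{1,\alpha\epsilon\},\qquad F(\alpha)=\epsilon(1+\delta H),\qquad \alpha^*=\frac{2}{\epsilon\sqrt G}.$$

**Theorem 1 (Worst-case regret at every stepsize).** *There is a universal constant $c>0$ such that*
$$
\begin{aligned}
\epsilon/2&\le R_{\rm on}(\alpha)\le2\epsilon &&\text{if }0<\alpha\le\alpha^*,\\
cF(\alpha)&\le R_{\rm on}(\alpha)\le4F(\alpha)&&\text{if }\alpha>\alpha^*,\\
cF(\alpha)&\le R_{\rm unif}(\alpha)\le4F(\alpha)&&\text{for all }\alpha>0.
\end{aligned}
$$

As $\gamma\to1$, $F(\alpha^*)\sim2\epsilon\sqrt H$. Hence $R_{\rm on}$ is discontinuous at $\alpha^*$ for all sufficiently long horizons, and it jumps there by a factor of order $\sqrt H$.

Section 4 proves the upper bounds. For the lower bound $\epsilon/2$, take one segment with states $\sigma=\pm1$, actions $a=\pm1$ and rewards $\epsilon\sigma a/2$. Let the initial state and all next states be uniform. Then $\epsilon_\phi=\epsilon$, every aggregated policy has $J=0$, and $J(\pi^*)=\epsilon/2$.

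This example also gives the other lower bounds when $\delta H<2500$. Theorems 6 and 7 cover the remaining case. We have not tried to optimize $c$.

## 4 Regret guarantees at large stepsizes

Let $\Lambda=\log(1/\min_{i,a}\pi_0(i,a))$ and $\kappa=\max_i\eta_{\pi^*}(i)/\rho(i)$. Throughout this section the run has error at most $\epsilon$.

**Theorem 2 (On-policy weights).** *Suppose $w_t=\eta_t$ and $\alpha\le\alpha^*$. Then $J(\pi_t)$ is nondecreasing and $\lim_t[J(\pi^*)-J(\pi_t)]\le2\epsilon$. If $\alpha<\alpha^*$, then for every $\tau\ge1$,*
$$J(\pi^*)-J(\pi_\tau)\le2\epsilon+\frac1\tau\left(\frac\Lambda\alpha+\frac{\kappa H\,[J(\pi^*)-J(\pi_0)]}{1-(\alpha/\alpha^*)^2}\right).$$

The limit matches Russo's guarantee for stationary points. Distribution mismatch affects only the term that vanishes with $\tau$.

**Theorem 3 (Arbitrary weights).** *For any $\alpha>0$, any weights giving each segment positive mass, and every $\tau\ge1$,*
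$$(1-\gamma)\|V^*-V_\tau\|_\infty\le4\epsilon+H\min\Big\{2\epsilon,\frac{\alpha\epsilon^2}2\Big\}+\frac1\tau\Big(\frac\Lambda\alpha+\|V^*-V_0\|_\infty\Big).$$

**Proofs of Theorems 2 and 3.** Define
$$\Delta_t(i)=\pi_{t+1}(i)-\pi_t(i),\quad K_t(i)=\mathrm{KL}(\pi_t(i)\|\pi_{t+1}(i)),\quad K_t'(i)=\mathrm{KL}(\pi_{t+1}(i)\|\pi_t(i)).$$
Taking logarithms in (3) shows that, for any action distribution $d$,
$$\alpha\langle d-\pi_t(i),\hat Q_t(i,\cdot)\rangle=\Big\langle d,\log\frac{\pi_{t+1}(i)}{\pi_t(i)}\Big\rangle+K_t(i).\tag{4}$$
In particular,
$$\alpha\langle\Delta_t(i),\hat Q_t(i,\cdot)\rangle=K_t(i)+K_t'(i).\tag{5}$$

The first lemma ties any horizon-dependent regret to persistent movement of the policy. Let $\bar V$ and $\bar K$ be the averages of $V_t$ and $K_t$ over $0\le t<\tau$.

**Lemma 4 (Bellman inequalities for the average value).** *At every state $s$, with $i=\phi(s)$,*
$$(T_{\pi^*}\bar V-\bar V)(s)\le2\epsilon+\frac{\Lambda}{\alpha\tau}+\frac{\bar K(i)}\alpha,\qquad (T_{\pi_\tau}\bar V-\bar V)(s)\ge-2\epsilon.$$

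*Proof.* For any policy $\pi$,
$$(T_\pi V_t-V_t)(s)=\langle\pi(s)-\pi_t(i),Q_t(s,\cdot)\rangle.$$
Replacing $Q_t(s,\cdot)$ by $\hat Q_t(i,\cdot)$ changes this by at most $2\epsilon$. Apply (4) and average over $t$. Since $T_\pi$ is affine, $(T_\pi\bar V-\bar V)(s)$ is within $2\epsilon$ of
$$\frac1{\alpha\tau}\Big\langle\pi(s),\log\frac{\pi_\tau(i)}{\pi_0(i)}\Big\rangle+\frac{\bar K(i)}\alpha.$$
The inner product is at most $\Lambda$ for every $\pi$. For $\pi=\pi_\tau$ it is a KL divergence, so both terms are nonnegative. ∎

**Lemma 5 (Distribution shift).** $\mathrm{KL}(\eta_{t+1}\|\eta_t)\le G\sum_i\eta_{t+1}(i)K'_t(i)$.

*Proof.* Both policies give every action positive probability, so the divergence is finite. Use $\eta_\pi=(1-\gamma)\rho+\gamma\eta_\pi P_\pi$. Convexity, data processing and the chain rule give
$$\mathrm{KL}(\eta_{t+1}\|\eta_t)\le\gamma\,\mathrm{KL}(\eta_{t+1}P_{\pi_{t+1}}\|\eta_tP_{\pi_t})\le\gamma\Big[\mathrm{KL}(\eta_{t+1}\|\eta_t)+\sum_i\eta_{t+1}(i)K_t'(i)\Big].$$
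Rearranging proves the claim. ∎

In both proofs below, let
$$g_t(s)=(T_{\pi_{t+1}}V_t-V_t)(s)=\langle\Delta_t(\phi(s)),Q_t(s,\cdot)\rangle.$$

*Proof of Theorem 2.* On segment $i$, the function $g_t$ varies by at most $\epsilon\|\Delta_t(i)\|_1$. Because the weights are on-policy, (5) shows that its conditional mean under $\eta_t$ is $(K_t(i)+K_t'(i))/\alpha$.

Let $C(i)=\mathrm{KL}(\eta_{t+1}(\cdot\mid i)\|\eta_t(\cdot\mid i))$. Pinsker's inequality and then the arithmetic-geometric mean inequality give
$$
\begin{aligned}
\alpha\,\mathbb E_{\eta_{t+1}}[g_t\mid i]&\ge K_t(i)+K'_t(i)-\alpha\epsilon\|\Delta_t(i)\|_1\sqrt{C(i)/2}\\
&\ge K_t(i)+K'_t(i)-\frac{C(i)}G-\frac{\alpha^2\epsilon^2G}8\|\Delta_t(i)\|_1^2.
\end{aligned}
$$
By the chain rule and Lemma 5, $\sum_i\eta_{t+1}(i)C(i)\le G\sum_i\eta_{t+1}(i)K_t'(i)$. Averaging over segments and applying (1) yields
$$\alpha[J(\pi_{t+1})-J(\pi_t)]\ge\sum_i\eta_{t+1}(i)\Big[K_t(i)-\frac12\Big(\frac\alpha{\alpha^*}\Big)^2\|\Delta_t(i)\|_1^2\Big].\tag{6}$$

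For $\alpha\le\alpha^*$, inequality (2) bounds each bracket below by $\|\Delta_t(i)\|_1^4/36$. Thus $J(\pi_t)$ is nondecreasing, and its increments tend to zero. Since $\eta_{t+1}(i)\ge\rho(i)/H>0$, each bracket tends to zero. It follows first that $\Delta_t(i)\to0$, and then that $K_t(i)\to0$.

Monotonicity, (1) and Lemma 4 give
$$J(\pi^*)-J(\pi_\tau)\le J(\pi^*)-(1-\gamma)\rho\bar V\le2\epsilon+\frac\Lambda{\alpha\tau}+\frac1\alpha\sum_i\eta_{\pi^*}(i)\bar K(i).$$
The right side tends to $2\epsilon$. If $\alpha<\alpha^*$, each bracket in (6) is at least $(1-(\alpha/\alpha^*)^2)K_t(i)$. Summing (6) over $t<\tau$ and using $\eta_{\pi^*}(i)\le\kappa H\eta_{t+1}(i)$ gives the stated rate. ∎

*Proof of Theorem 3.* Put $b=\min\{2\epsilon,\alpha\epsilon^2/2\}$. By (5), Pinsker's inequality and $\|\Delta_t(i)\|_1\le2$, a state $s$ in segment $i$ satisfies
$$g_t(s)\ge\frac{K_t(i)}\alpha+\frac{\|\Delta_t(i)\|_1^2}{2\alpha}-\epsilon\|\Delta_t(i)\|_1\ge\frac{K_t(i)}\alpha-b.$$
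Equation (1) then gives $V_{t+1}(s)-V_t(s)\ge K_t(i)/\alpha-Hb$. Summing over $t<\tau$,
$$\bar K(i)/\alpha\le Hb+\|V^*-V_0\|_\infty/\tau.$$
Finally, (1) and Lemma 4 give the entrywise bounds
$$V^*-\bar V\le H\Big(2\epsilon+\frac\Lambda{\alpha\tau}+\max_i\frac{\bar K(i)}\alpha\Big),\qquad\bar V-V_\tau\le2\epsilon H.$$
Add them and divide by $H$. ∎

## 5 Horizon-dependent regret beyond the critical stepsize

**Theorem 6.** *Suppose $\alpha>\alpha^*$ and $\delta H\ge2500$. There is an instance on which (3), with on-policy weights, has error at most $\epsilon$, alternates between two policies, and satisfies*
$$J(\pi^*)-J(\pi_t)\ge10^{-5}\,\delta\epsilon H\qquad\text{for all }t.$$

The example has three parts. A tree sustains a small oscillation whenever $\alpha>\alpha^*$. A chain enlarges it until values swing by order $\delta\epsilon H$. A final state chases these swings, always one iteration late, and the resulting loss keeps its optimal action from looking better than the alternatives.

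Most segments have two actions, $a=\pm1$. There we describe the policy by a parameter $\theta$, with $\pi(a)\propto e^{a\theta}$, so the mean action is $\tanh\theta$. Put
$$D(s)=\tfrac12\,[Q(s,1)-Q(s,-1)],$$
and let $\hat D$ be its weighted mean over the segment. The update (3) becomes $\theta\mapsto\theta+\alpha\hat D$. It reverses the parameter exactly when
$$\alpha\hat D=-2\theta.\tag{7}$$
To *terminate* means to enter an absorbing zero-reward state that forms its own segment.

*Proof of Theorem 6.* The hypotheses imply $\gamma>0.99$ and $G\ge16$. We construct the MDP together with a policy $\pi_+$. All values and occupancies refer to $\pi_+$ until the last step.

**Step 1: the tree.** Since $\alpha>\alpha^*$, we can choose $r_0\in(0,\epsilon/2)$ and $\xi\in(0,1/G)$ such that $\beta=\alpha r_0/2$ satisfies
$$\frac1{4G}+\xi<\beta^2.$$
Let $Y_j=j\gamma\xi$, and let $n$ be the first index with $Y_n>1$. For $1\le j\le n$, put $\nu_j=(Y_{j-1}/G+\xi)/\beta$. Then
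$$Y_j=\gamma(Y_{j-1}+\beta\nu_j),\qquad \nu_j(1-Y_{j-1})<\beta,\qquad0<\nu_j<1.\tag{8}$$
The first relation follows by substitution. The second uses $Y(1-Y)\le1/4$. For the third, $\nu_j<2/(G\beta)<4/\sqrt G\le1$.

For each sign string $h$ of length less than $n$, create a segment with states $(h,\sigma)$, $\sigma=\pm1$. At $(h,\sigma)$, action $a$ earns $-r_0\sigma a$, keeps $\sigma$, and appends the sign $\sigma a$ to $h$. The process terminates when the string reaches length $n$. In a separate segment, create a root $o$, where action $a$ earns zero and leads to $(\varnothing,a)$.

For a small $\zeta>0$, give the root the parameter $\zeta$. Define the other parameters recursively by
$$L_\varnothing=\zeta,\qquad\theta_h=\nu_{n-|h|}L_h,\qquad L_{h\pm}=L_h\pm\theta_h.$$
By (8), each $L_h$ and $\theta_h$ is a fixed positive multiple of $\zeta$. With $j=n-|h|$, we claim that as $\zeta\to0$,
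$$
\begin{aligned}
Q((h,\sigma),a)&=-r_0\sigma a-\frac{2Y_{j-1}}\alpha(\sigma L_h+a\theta_h)+O(\zeta^2),\\
V(h,\sigma)&=-\frac{2Y_j}{\alpha\gamma}\,\sigma L_h+O(\zeta^2).
\end{aligned}\tag{9}
$$
This follows by induction on $j$, starting from $Y_0=0$ and the terminal value zero. The value formula for $j-1$ gives the first line. Averaging over $a$, whose mean is $\nu_jL_h+O(\zeta^2)$, and using (8) gives the second.

Suppose for now that the process starts at $o$. From $(h,\sigma)$, the appended sign is $\pm$ with probability $e^{\pm\sigma\theta_h}/(2\cosh\theta_h)$. Within segment $h$, the occupancy of $(h,\sigma)$ is therefore proportional to $e^{\sigma L_h}$, and the conditional mean of $\sigma$ is $\tanh L_h$. By (8) and (9), for small enough $\zeta$,
$$
\begin{aligned}
\alpha\hat D(h)&=-2(\beta+\nu_jY_{j-1})L_h+O(\zeta^2)<-2\theta_h,\\
\alpha D(o)&=-2Y_n\zeta+O(\zeta^2)<-2\zeta.
\end{aligned}\tag{10}
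$$
So every one of these segments overshoots (7).

Write $x_0^\sigma=(\varnothing,\sigma)$. Adding a common constant of size $O(\zeta^2)$ to the rewards at these two states makes $V(x_0^\sigma)=-\sigma u_0$ exactly, with $u_0>0$. This does not affect (10). Fix $\zeta$ small enough that (10) holds and all action values in the tree and at the root lie in $[-\epsilon/2,\epsilon/2]$. This is possible because $r_0<\epsilon/2$.

**Step 2: the chain.** For $k\ge1$, define
$$\theta_k=\frac\delta{16}\min\Big\{1,\frac{u_{k-1}}\epsilon\Big\},\qquad u_k=\gamma u_{k-1}+\frac\epsilon2\tanh\theta_k.$$
Since $\tanh\theta_k\ge\theta_k/2$, the last term is at least $\frac\delta{64}\min\{\epsilon,u_{k-1}\}$. While $u_{k-1}\le\delta\epsilon H/128$, the amount $u_{k-1}/H$ lost to discounting is at most $\frac\delta{128}\min\{\epsilon,u_{k-1}\}$. Hence some finite $k^*$ has
$$u_{k^*}>\delta\epsilon H/128.$$

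For $1\le k\le k^*$ and each $\sigma=\pm1$, create a segment $\{x_k^\sigma,y_k^\sigma\}$ with parameter $\theta_k$.

- At $x_k^\sigma$, action $a$ earns $-\epsilon\sigma a/2$ and leads to $x_{k-1}^\sigma$.
- At $y_k^\sigma$, action $a$ earns $b_k\sigma a$ and leads to $x_{k-1}^\sigma$, except that action $-\sigma$ instead terminates with probability $\chi_k$.

The numbers $b_k,\chi_k$ are chosen in Step 4. Whatever their values, $V(x_k^\sigma)=-\sigma u_k$, and
$$D(x_k^\sigma)=-\sigma\epsilon/2,\qquad D(y_k^\sigma)=\sigma b_k-\gamma\chi_ku_{k-1}/2.$$
The error within the segment satisfies
$$|Q(x_k^\sigma,a)-Q(y_k^\sigma,a)|\le\epsilon/2+|b_k|+\gamma\chi_ku_{k-1}.\tag{11}$$

**Step 3: the state that incurs regret.** Set
$$f=\gamma u_{k^*},\qquad\vartheta=\alpha f/2,\qquad\ell=\tfrac f2\tanh\vartheta,\qquad B=G\ell.$$
Create a state $z$ in its own segment. Its action `Stay` earns zero and remains at $z$. Its actions $a=\pm1$ earn $-B$ and lead to $x_{k^*}^a$. The policy $\pi_+$ plays `Stay` with probability $1/2$ and action $a$ with probability $e^{a\vartheta}/(4\cosh\vartheta)$.

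The Bellman equation $V(z)=\frac\gamma2V(z)-\frac B2-\ell$ has solution $V(z)=-H\ell$. Therefore
$$Q(z,\texttt{Stay})=-B,\qquad Q(z,a)=-B-af.$$
The update (3) reverses $\vartheta$ and leaves the probability of `Stay` at $1/2$.

Create one more singleton segment $\{s_{\rm in}\}$. One action there earns zero and leads to $z$. The other earns $-B$ and terminates. Both have value $-B$, so the update leaves the policy at $s_{\rm in}$ unchanged.

**Step 4: the initial distribution.** We assign unnormalized initial masses, since scaling does not affect (3). States not mentioned receive none. Give $z$ and the terminal state mass one each. State $s_{\rm in}$ will have a mass $m_{\rm in}\ge2$, and $\pi_+$ will move from it to $z$ with probability $1/(\gamma m_{\rm in})$. The discounted flow into $z$ then does not depend on $m_{\rm in}$.

Treat the levels $k=k^*,\dots,1$ in that order. The unnormalized discounted occupancies $N^\sigma$ of $x_k^\sigma$ are determined by earlier choices. Give each $y_k^\sigma$ mass $m_k$. No transition enters these states, so (7) holds in both segments at level $k$ exactly when
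$$\sigma b_k-\frac{\gamma\chi_ku_{k-1}}2=-\frac{2\theta_k}\alpha+\frac{N^\sigma}{m_k}\Big(\frac{\sigma\epsilon}2-\frac{2\theta_k}\alpha\Big),\qquad\sigma=\pm1.$$
These two equations determine $b_k$ and $\chi_k$. As $m_k\to\infty$,
$$b_k\to0,\qquad\gamma\chi_ku_{k-1}\to\frac{4\theta_k}\alpha\in\big(0,\tfrac14\min\{\epsilon,u_{k-1}\}\big].$$
Choose $m_k$ large enough that $0<\chi_k<1$ and the bound (11) is at most $\epsilon$.

The chain now sends a fixed flow into the tree. Give $o$ enough mass that the strict inequalities (10) survive this flow. To each tree segment, and to the root's segment, add a state at which both actions earn zero and terminate. Its action values are zero, so the error remains at most $\epsilon$. Positive mass on this state multiplies the segment's $\hat D$ by any desired factor in $(0,1)$ and affects no other update. Choose the factor that gives (7).

Finally, let $m_{\rm in}$ be the sum of all other masses, and normalize. Every segment has positive initial probability, and $\rho(s_{\rm in})=1/2$.

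**Step 5: the cycle and its regret.** One update takes $\pi_+$ to the policy $\pi_-$ in which $\zeta$, $\vartheta$ and all $\theta_h,\theta_k$ are reversed. The MDP, the partition and $\rho$ are invariant under reversing every $\sigma$ and every action $\pm1$. This symmetry exchanges $\pi_+$ and $\pi_-$. So the next update returns to $\pi_+$, and the two policies have the same error and regret.

Moving to $z$ and staying there earns zero, so $V^*(s_{\rm in})\ge0$. Both policies have value $-B$ at $s_{\rm in}$, so their regret is at least $B/(2H)=\gamma\ell/2$. Moreover $\vartheta\ge\alpha\epsilon\delta G/256\ge1/64$, because $(\alpha\epsilon)^2G>4$ and $G\ge4$. Thus
$$J(\pi^*)-J(\pi_\pm)\ge\frac{\gamma^2\tanh(1/64)}{512}\,\delta\epsilon H\ge10^{-5}\,\delta\epsilon H.\qquad∎$$

## 6 What do on-policy weights contribute?

Below $\alpha^*$, on-policy weights force the steps of the algorithm to die out. Uniform weights allow a slow oscillation to persist at much smaller stepsizes.

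**Theorem 7.** *Suppose $\delta H\ge2500$. There is an instance with $\epsilon_\phi\le\epsilon$ on which (3), with uniform weights, satisfies $J(\pi^*)-J(\pi_t)\ge10^{-5}\,\delta\epsilon H$ for all $t$.*

Russo also considers the soft update of Kakade and Langford (2002),
$$\pi_{t+1}=(1-\lambda)\pi_t+\lambda\tilde\pi_{t+1},\qquad\tilde\pi_{t+1}\text{ greedy for }\hat Q_t.\tag{12}$$
He studies it with on-policy weights, under which it is a Frank–Wolfe method. With uniform weights, shrinking $\lambda$ does not remove the horizon dependence of API.

**Theorem 8.** *For every $\gamma,\lambda\in(0,1)$, there are an instance with $\epsilon_\phi\le\epsilon$ and an initial policy in $\Pi_\phi$ for which (12), with uniform weights, satisfies $J(\pi^*)-J(\pi_t)\ge\gamma\epsilon H/48$ for all $t$.*

### 6.1 Proofs of Theorems 7 and 8

Both proofs use the following example.

**Example (A ring of segments).** Fix numbers $\psi_l\in[-1,1]$, $l\in\mathbb Z_N$, that sum to zero. For each $k\in\mathbb Z_N$, create a segment $\{x_k,y_k\}$ with actions $a=\pm1$.

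- State $x_k$ is absorbing and has reward $\epsilon a/4$.
- State $y_k$ has reward $-\epsilon a/4$. With probability $\gamma$ it moves to $x_k$. Otherwise it moves to $x_{k+l}$, where $l$ has probability $(1+a\psi_l)/N$.

If $\mu_k$ is the mean action in segment $k$, then $V(x_k)=\epsilon H\mu_k/4$. Under every aggregated policy,
$$|Q(x_k,a)-Q(y_k,a)|\le\epsilon/2+\gamma(1-\gamma)\epsilon H/2\le\epsilon.$$
With uniform weights,
$$\hat D(k)=\frac{\gamma\epsilon}{8N}\sum_l\psi_l\,\mu_{k+l}.\tag{13}$$
Add a singleton segment $\{z\}$ with a zero-reward self-loop `Stay` and some exits into the ring, specified below. Put $\rho(z)=1/2$ and spread the remaining mass uniformly. Then $\epsilon_\phi\le\epsilon$. Since $V^*(z)\ge0$, the regret of $\pi_t$ is at least $-V_t(z)/(2H)$.

*Proof of Theorem 7.* Take $N=2\lceil75/\delta\rceil$ and $\omega=2\pi/N$. Then $150/\delta\le N\le152/\delta$ and $H\ge16N$. Set
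$$m=\frac1N\sum_l\cos(\omega l)\tanh(\cos\omega l),\qquad\psi_l=\frac{8\,[\cos\omega(l-1)-\cos\omega l]}{\alpha\gamma\epsilon m}.$$
We have $m\ge\tanh(1)/2\ge3/8$, so $|\psi_l|\le8\omega/(\delta\gamma m)\le1$. Expanding the cosine and cancelling the odd terms gives
$$\frac1N\sum_l\cos(\omega(l-j))\tanh(\cos\omega(k+l))=m\cos\omega(k+j).$$
By (13), the initial parameters $\theta_k=\cos\omega k$ therefore evolve as $\theta_k(t)=\cos\omega(t+k)$.

Let $f_t=\gamma V_t(x_0)=\frac{\epsilon G}4\tanh(\cos\omega t)$ and $f=f_0$. Then $|f_t|\le f$, $f_{t+N/2}=-f_t$ and $f\ge\epsilon H/6$. Put $B=fH/(8N)\ge2f$. Give $z$ two exits, $+1$ to $x_0$ and $-1$ to $x_{N/2}$, each with reward $-B$. Their action values are $-B\pm f_t$.

Let $p_t$ be the probability of `Stay`, and let $q_t$ be the conditional distribution over exits. Start with $p_0=1/2$, and give $q_0$ the parameter $-\alpha f/2$. This parameter increases by $\alpha f_t$ at iteration $t$, so it has period $N$. Whenever $N$ divides $t$, it moves from $-\alpha f/2$ to $\alpha f/2$. Since $\alpha f\ge\delta H/6\ge2$, at these times
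$$\mathrm{KL}(q_t\|q_{t+1})=\alpha f\tanh(\alpha f/2)\ge\alpha f/2.$$

The mean exit value $W_t$ under $q_t$ lies in $[-3B/2,-B/2]$, and $V_t(z)=(1-p_t)W_t/(1-\gamma p_t)$. By (3), the log-odds $\Gamma_t=\log(p_t/(1-p_t))$ satisfy
$$
\begin{aligned}
\Gamma_{t+1}-\Gamma_t&=\alpha(\gamma V_t(z)-W_t)-\mathrm{KL}(q_t\|q_{t+1})\\
&=\frac{\alpha|W_t|}{H(1-\gamma p_t)}-\mathrm{KL}(q_t\|q_{t+1}).
\end{aligned}
$$
When $p_t\le1/2$, the first term is at most $3\alpha B/H\le\alpha f/(2N)$. By induction,
$$\Gamma_t\le\frac{\alpha f}2\Big(\frac tN-\Big\lceil\frac tN\Big\rceil\Big)\le0.$$
So $p_t\le1/2$ and $V_t(z)\le-B/4$ for all $t$. The regret is at least $B/(8H)=f/(64N)\ge10^{-5}\delta\epsilon H$. ∎

*Proof of Theorem 8.* Take $n=\lceil1/\lambda\rceil$ and $N=2n$. Let $\psi_0=-1$, $\psi_1=1$ and all other $\psi_l=0$. Put $a_j=-1$ for $0\le j<n$ and $a_j=1$ for $n\le j<N$, extended periodically. Let $M_j$ be the periodic solution of
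$$M_{j+1}=(1-\lambda)M_j+\lambda a_j.$$
Since $|M_j|<1$, the difference $M_{j+1}-M_j$ has sign $a_j$. Also $M_{j+n}=-M_j$, so $M_0$ is positive and is the unique maximum over a period. By (13), the initial means $\mu_k=M_k$ evolve under (12) as $\mu_k(t)=M_{t+k}$.

Put $f=\epsilon G/4$ and $B=Gf/6$. Give $z$ an exit to each $x_k$, with reward $-B-fM_0$. At iteration $t$, exit $k$ has value $-B-f(M_0-M_{t+k})$. The best exit is $k=-t$, with value $-B$.

Write $e_k$ for the point mass on exit $k$ modulo $N$. Initialize so that
$$\pi_t(z)=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}e_{j-t}\tag{14}$$
holds at $t=0$. Suppose it holds at $t$, and put $U_j=1-(1-\lambda)^j$. For $j\le n$ we have $M_0-M_j=(1+M_0)U_j\ge U_j$. Hence
$$\sum_{j\ge1}\lambda(1-\lambda)^{j-1}(M_0-M_j)\ge\sum_{j=1}^n(U_j-U_{j-1})U_j\ge\frac{U_n^2}2\ge\frac{(1-1/e)^2}2>\frac16.$$
It follows that $V_t(z)<-B-f/6=-Hf/6$, and so $Q_t(z,\texttt{Stay})<-B$. The greedy action is exit $-t$, which gives (14) at $t+1$. The regret is at least $f/12=\gamma\epsilon H/48$ at every iteration. ∎

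### 6.2 Discussion

Lemma 4 holds for every choice of weights. If the divergences $K_t$ vanish, it gives limiting regret at most $4\epsilon$, however the states are weighted. The benefit of on-policy weights is that they make the divergences vanish.

Under those weights, aggregation error averages to zero at the current occupancy measure. It can harm an update only through the change in that measure. Lemma 5 allows this change to exceed the change in the policy by a factor $\sqrt G$, when both are measured by the square root of KL divergence. This is the source of the square root in $\alpha^*$. The tree in Section 5 shows that even the constant cannot be improved.

## 7 Conclusion

Natural policy gradient keeps its robustness to aggregation error at stepsizes up to $\alpha^*$, and for long horizons it can lose that robustness immediately afterward. With uniform weights, the safe stepsize is smaller by a factor of order $\sqrt H$. With uniform weights and mixture updates, no constant stepsize is safe on all instances.

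Two questions remain. The examples choose the initial policy, and we have not shown that their oscillations attract nearby runs. In addition, Theorem 6 controls aggregation error only at the two policies visited. If the error is at most $\epsilon$ at every aggregated policy, Theorem 2 still applies, but larger stepsizes may also be safe.
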